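# Beyond Fixed Federations: Stability Thresholds for Gradient Exchange under Arbitrary Entry and Exit in Regularized Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Local Multi-Federation (LMF) framework of Dong et al. (2025), agents in a mixed-motive game may exchange gradients within groups of their own choosing. This paper asks how much regularization keeps that rule stable when membership changes arbitrarily. We consider N agents with an L-Lipschitz game gradient, a quadratic penalty of strength λ toward fixed anchors, equal-weight averaging within each federation, and diminishing step sizes. With exact gradients and periodic membership, λ > L suffices. Under arbitrary membership, a ratio λ/L of order $N^{3/2}$ suffices if there is one federation with solitary outsiders, or if federations have at most two members. For federations of any fixed maximum size $k\ge3$, the worst-case threshold is exponential in N. As k grows it equals $k^{(1/2+o(1))N}$, and two complementary federations already require $N^{(1/2+o(1))N}$. The lower bounds use adversarial schedules in a quadratic game where only two agents interact, and where the Nash equilibrium maximizes welfare and gives equal payoffs.

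## Introduction

Voluntary federations let self-interested learners cooperate without joining a central authority. Dong et al. (2025) propose two such designs: Flexible-Participation Federation (FPF), with one optional federation, and Local Multi-Federation (LMF), with many. Members of an LMF federation exchange either parameters or gradients. For parameter exchange, the authors prove consensus on time-varying graphs. Gradient exchange, which they favor for privacy, is evaluated only experimentally. They leave free entry and exit during training to future work.

Their FPF analysis suggests a natural safeguard. It requires the regularization coefficient to exceed the smoothness constant by a factor that does not depend on the number of agents. This raises a question: *how large must that factor be if agents exchange gradients and may regroup at will?*

A fixed federation structure confines learning to an affine subspace, on which a sufficiently regularized game has one attracting equilibrium. Regrouping changes the subspace. Each change dissipates some energy, but conflict between agents can restore energy over a cycle of changes. Stability therefore depends on how small the individual changes in a large cycle can be. We show that they can be superexponentially small. The contributions are as follows:

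- We prove almost sure convergence under every membership schedule, including overlapping federations and noisy gradients, when λ/L exceeds an explicit bound. We also identify the limit.
- We construct divergent schedules that match this bound up to a constant factor in the exponent for every $k\ge3$ and large N. The constant is sharp as $k\to\infty$.
- We obtain two separations, shown in Table 1. Pairs are polynomially stable while triples are not. One optional federation is polynomially stable, but this fails once the outsiders form a federation of their own.

| Membership | Threshold for λ/L |
|---|---|
| Periodic (exact gradients) | at most $1$ |
| Arbitrary, one federation and solitary outsiders | at most $N^{3/2}$ |
| Arbitrary, size at most 2 | at most $2N^{3/2}$ |
| Arbitrary, size at most k, fixed $k\ge3$ | $2^{\Theta(N)}$ |
| Arbitrary, size at most k, $N\ge k\to\infty$ | $k^{(1/2+o(1))N}$ |
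| Arbitrary, two complementary federations | $N^{(1/2+o(1))N}$ |

Table 1: Worst-case thresholds for equal-weight gradient exchange with fixed anchors and diminishing step sizes.

## Related Work

**Federations in Games.** Dong et al. (2024) balance egoism, utilitarianism and egalitarianism through quadratic penalties, and Dong et al. (2025) make participation voluntary. Donahue and Kleinberg (2021) study which federations are stable against deviations by their members. Balani, Yoon, and Loizou (2026) prove convergence of communication-efficient federated methods for multiplayer games. Our subject is the stability of learning while the groups that average their gradients keep changing.

**Corrections in Arbitrary Order.** It is classical that switching among stable systems can cause instability (Liberzon 2003). Orthogonal projections are an exception. In finite dimension, arbitrary products of projections onto finitely many linear subspaces converge (Práger 1960), and for affine subspaces the orbits remain bounded (Aharoni, Duchet, and Wajnryb 1984; Meshulam 1996). Amaldi and Hauser (2005) obtain explicit bounds for relaxation methods from intersections of Euclidean cylinders. Our upper bound for general k uses this device, with radii chosen from lattice determinants, followed by a standard small-gain argument. Harks (2026) proves boundedness of greedy corrections for coercive operators with an unrestricted skew-symmetric part. In our setting the order is arbitrary, and an exponentially small skew-symmetric part can cause divergence.

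**Slow Rotations and Coin Weighing.** Rotating a vector by many small projections, with little loss of norm, is a central idea in the theory of products of projections (Kirchheim, Kopecká, and Müller 2009; Kopecká and Paszkiewicz 2017). Those works allow arbitrary subspaces, whereas federations supply only subspaces spanned by 0/1 vectors. The scale $N^{N/2}$ is known from threshold weights and ill-conditioned 0/1 matrices (Håstad 1994; Alon and Vũ 1997). We borrow the Möbius inversion technique that Lindström (1971) developed for coin weighing.

However, these results do not give a divergent schedule. Ill-conditioning alone is harmless, since every periodic schedule converges when λ > L. The main new construction is a closed loop of lines cut out by 0/1 equations, which encloses substantial area although every step along it is extremely short. To our knowledge, no stability threshold for gradient exchange under arbitrary membership was previously known.

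## Preliminary

### Problem Formulation

Agent $i\in\{1,\dots,N\}$ controls $\theta_i\in\mathbb R^d$, the i-th row of $\theta\in\mathbb R^{N\times d}$. Norms of profiles are Frobenius norms. The agent maximizes

$$F_i(\theta)=J_i(\theta)-\frac\lambda2\|\theta_i-\omega_i\|^2, \tag{1}$$

where $J_i$ is its egoistic return and $\omega_i$ is a fixed anchor. The decentralized objective of Dong et al. (2025, Eq. 5) has this form, up to a constant, when the federated models are frozen. Let $g(\theta)$ have rows $\nabla_{\theta_i}J_i(\theta)$, and put $v(\theta)=g(\theta)-\lambda(\theta-\omega)$.

**Assumption 1** (Smoothness). *For some $L>0$, $\|g(\theta)-g(\theta')\|\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.*

If $\lambda>L$, each $F_i$ is strongly concave in $\theta_i$, and v has a unique zero by the contraction principle. This zero is the unique Nash equilibrium.

### Gradient Exchange in LMF

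A federation is a nonempty set S of agents, and an agent working alone is a singleton federation. Let $P_S=\mathbf 1_S\mathbf 1_S^\top/|S|$. A *federation matrix* is

$$C=\sum_S w_SP_S,\qquad w_S\ge0,\qquad \sum_{S\ni i}w_S=1\ \text{ for every } i.$$

Thus each federation averages its members' gradients, and each agent combines the averages it receives. The matrix C is doubly stochastic, $0\preceq C\preceq I$, and $\sum_Sw_S\le N$. We call C a *partition* if all weights are 0 or 1. The update is

$$\theta_{t+1}=\theta_t+\alpha_tC_t\big(v(\theta_t)+\xi_t\big),\qquad \alpha_t=\alpha_0/t^\beta,\quad \alpha_0>0,\quad \beta\in(1/2,1). \tag{2}$$

This is Eq. (14) of Dong et al. (2025), applied to the objectives (1). We read that equation as saying that each sender transmits the gradient of its own objective.

**Assumption 2** (Noise). *The matrix $C_t$ is determined by the history $\mathcal F_t$ before $\xi_t$ is drawn. Moreover, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\sup_t\mathbb E\|\xi_t\|^2<\infty$.*

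We consider three classes of federation matrices:

- $\mathcal C_{\rm one}$ contains the partitions with at most one non-singleton block. This is the membership pattern of FPF.
- $\mathcal C_{\rm two}$ contains the partitions into at most two blocks. This is the pattern of the authors' LMF-Fix variant, which we now allow to change.
- $\mathcal C_k$ contains all federation matrices that use only federations of size at most k. Overlaps are allowed.

The *threshold* $\Lambda(\mathcal C)$ is the infimum of all $\Lambda\ge1$ with the following property. Whenever $\lambda>\Lambda L$ and Assumptions 1 and 2 hold, the iteration (2) converges almost surely, for every dimension d, initial point and schedule $C_t\in\mathcal C$.

## Stable Entry and Exit

This section gives conditions under which regrouping cannot prevent convergence. We write $P_W$ for the orthogonal projection onto a subspace $W\subseteq\mathbb R^N$, applied to each column of a profile. A federation S is *persistent* if $\sum_t\alpha_tw_{S,t}=\infty$.

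### Theoretical Analysis

We first record the periodic case, which follows from a standard averaging argument.

**Proposition 1.** *Under Assumption 1, let $\lambda>L$ and $\xi_t=0$. Suppose that from time s onward the schedule cycles through federation matrices $C^1,\dots,C^m$, and let W be the sum of their ranges. Then $\theta_t$ converges to the unique $\theta^*$ with $P_{W^\perp}\theta^*=P_{W^\perp}\theta_s$ and $P_Wv(\theta^*)=0$.*

**Theorem 1.** *Under Assumptions 1 and 2, let all $C_t$ lie in one of the classes below, and let $\lambda>\Gamma L$, where*

$$\text{(a) }\Gamma=N^{3/2}\text{ for }\mathcal C_{\rm one},\qquad \text{(b) }\Gamma=2N^{3/2}\text{ for }\mathcal C_2,\qquad \text{(c) }\Gamma=(2k)^{N/2}\text{ for }\mathcal C_k .$$

*Then $\theta_t$ converges almost surely, and its limit satisfies $\sum_{i\in S}v_i(\theta^*)=0$ for every persistent S. If the indicator vectors of the persistent federations span $\mathbb R^N$, then $\theta^*$ is the Nash equilibrium.*

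The proofs are in Appendices 1 and 2. Theorem 1 needs no connectivity assumption and no limit on how often agents regroup. Its last statement shows that sufficiently varied membership removes any lasting effect of gradient exchange: the agents reach the same point as independent learners.

## Unstable Entry and Exit

This section shows that the exponential bound in Theorem 1(c) is necessary. Consider the game with $d=1$, $\omega=0$ and

$$J_1=-L\theta_1\theta_2,\qquad J_2=L\theta_1\theta_2,\qquad J_i=0\quad(i\ge3). \tag{3}$$

It satisfies Assumption 1, and its welfare is $\sum_iF_i=-\lambda\|\theta\|^2/2$. The origin is the unique Nash equilibrium and the unique welfare maximizer, and it gives all agents the same payoff. Egoism, utilitarianism and egalitarianism therefore agree on the outcome.

We say that a class $\mathcal C$ *destabilizes* (3) if, from every initial point outside one fixed hyperplane, there is a schedule with the following properties:

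1. Every $C_t$ is a partition in $\mathcal C$.
2. The union of the communication graphs over any 4N consecutive steps is connected.
3. With exact gradients, $\limsup_t\|\theta_t\|=\infty$.

Such schedules satisfy the connectivity and weight conditions of Dong et al. (2025, Assumptions 4 and 5). We do not assume their bound on gradients along the trajectory, which necessarily fails here.

### Theoretical Analysis

**Theorem 2.** *(a) The class $\mathcal C_3$ destabilizes (3) whenever $1<\lambda/L<2^{N/10-15}/N^3$.*

*(b) For every $\varepsilon>0$ there is $k_0$ such that, for all $N\ge k\ge k_0$, both $\mathcal C_k$ and $\mathcal C_{\rm two}$ destabilize (3) whenever $1<\lambda/L<k^{(1/2-\varepsilon)N}$.*

We have $\mathcal C_3\subseteq\mathcal C_k$ for $k\ge3$, and $\mathcal C_{\rm two}\subseteq\mathcal C_N$. The two theorems therefore give the following.

**Corollary 1.** *For fixed $k\ge3$, $\Lambda(\mathcal C_k)=2^{\Theta(N)}$ as $N\to\infty$. Moreover,*

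$$\Lambda(\mathcal C_k)=k^{(1/2+o(1))N},\qquad \Lambda(\mathcal C_{\rm two})=N^{(1/2+o(1))N},$$

*the first as $k\to\infty$, uniformly in $N\ge k$, and the second as $N\to\infty$.*

The proof of Theorem 2 is in Appendices 3 and 4. By Proposition 1, cycling through a list of partitions drives the gradient into their common kernel, and we choose lists whose kernel is a line. Most agents form a rigid *ruler*, whose subset sums supply lengths at many scales. The others form *registers*, which use these lengths to move two coordinates around a square in about M steps of relative size 1/M. Up to lower-order factors, one circuit loses a fraction 1/M of the energy and gains a fraction L/λ. The construction attains $M=k^{(1/2-o(1))N}$.

## Example

The mechanism is already visible with three agents. Let $d=1$, $\omega=0$, $\lambda>L$ and $J_i=(L/\sqrt3)\,\theta_i(\theta_{i+1}-\theta_{i-1})$, with indices modulo 3. Then $v=-\lambda(I+K)\theta$, where K acts on the plane $\mathbf 1^\perp$ as $L/\lambda$ times a quarter turn.

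If agents i and i+1 federate and the third works alone, the gradient converges to a multiple of $e_i-e_{i+1}$. These three lines meet at 60°. By formula (7) in Appendix 3, visiting them in the appropriate cyclic order multiplies the norm of the limiting gradient at each switch by

$$\cos60^\circ+(L/\lambda)\sin60^\circ .$$

For $L<\lambda<\sqrt3L$, each fixed federation therefore converges, while sufficiently slow rotation of the outsider diverges.

## Conclusion

For regularized games with equal-weight gradient exchange, we have determined the exponential order of the stability threshold under arbitrary entry and exit for every $k\ge3$, with a sharp exponent for large federations. Polynomial regularization suffices for pairs or for one optional federation. It does not suffice for triples or for two complementary federations.

The lower bounds are worst-case statements. Their schedules are very slow and are not derived from the agents' incentives, so they do not predict failure in the reported LMF experiments. We have also not shown that the two polynomial bounds are tight. Their exact order, and the threshold when membership is chosen strategically, remain open.

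## References

Aharoni, R.; Duchet, P.; and Wajnryb, B. 1984. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103: 134–138.

Alon, N.; and Vũ, V. H. 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79: 133–160.

Amaldi, E.; and Hauser, R. 2005. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30: 939–955.

Balani, B.; Yoon, T.; and Loizou, N. 2026. Compressed per-player local methods for multiplayer federated learning: Exact convergence via increment sharing. *arXiv:2611.08686*.

Donahue, K.; and Kleinberg, J. 2021. Model-sharing games: Analyzing federated learning under voluntary participation. In *AAAI*.

Dong, S.; Li, C.; Yang, S.; An, B.; Li, W.; and Gao, Y. 2024. Egoism, utilitarianism and egalitarianism in multi-agent reinforcement learning. *Neural Networks*, 178: 106544.

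Dong, S.; Li, C.; Yang, S.; Cao, H.; Yang, W.; and Gao, Y. 2025. Beyond mandatory federations: Balancing egoism, utilitarianism and egalitarianism in mixed-motive games. In *AAAI*.

Harks, T. 2026. Polyhedral invariance and quantitative bounds for robust greedy dynamics. *arXiv:2609.18342*.

Håstad, J. 1994. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7: 484–492.

Kirchheim, B.; Kopecká, E.; and Müller, S. 2009. Do projections stay close together? *Journal of Mathematical Analysis and Applications*, 350: 859–871.

Kopecká, E.; and Paszkiewicz, A. 2017. Strange products of projections. *Israel Journal of Mathematics*, 219: 271–286.

Liberzon, D. 2003. *Switching in Systems and Control*. Birkhäuser.

Lindström, B. 1971. On Möbius functions and a problem in combinatorial number theory. *Canadian Mathematical Bulletin*, 14: 513–516.

Meshulam, R. 1996. On products of contractions. *Discrete Mathematics*, 154: 307–310.

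Práger, M. 1960. On a principle of convergence in Hilbert space (in Russian). *Czechoslovak Mathematical Journal*, 10: 271–282.

## Appendix 1: Amplification of Errors

**Lemma 1.** *Let the class and Γ be as in Theorem 1. Suppose that $x_s=0$ and*

$$x_{t+1}=x_t-\alpha_tC_t(x_t-e_t),\qquad 0\le\alpha_t\le1/N,\qquad \|e_t\|\le\nu\qquad(s\le t<T).$$

*Then $\|x_T\|\le\Gamma\nu$.*

*Proof.* By scaling, take $\nu=1$. Subscripts i and j denote rows.

**(a)** We show inductively that any two rows of x are within distance $\Delta=\sqrt2N$. Let S be the current federation, and let bars denote means of rows. Differences within S do not change. For $i,j\notin S$, the new difference is $(1-\alpha)(x_i-x_j)+\alpha(e_i-e_j)$, of norm at most Δ. For $i\notin S$ and $j\in S$, it is

$$(1-\alpha)(x_i-x_j)+\alpha(\bar x_S-x_j)+\alpha(e_i-\bar e_S).$$

Its norm is at most $(1-\alpha)\Delta+\alpha(1-1/N)\Delta+\sqrt2\alpha=\Delta$.

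The overall mean is updated to $(1-\alpha)\bar x+\alpha\bar e$, so $N\|\bar x\|^2\le1$. Hence

$$\|x\|^2=N\|\bar x\|^2+\frac1N\sum_{i<j}\|x_i-x_j\|^2\le1+(N-1)N^2\le N^3 .$$

**Reduction for (b) and (c).** The point $x_{t+1}$ is a convex combination of $x_t$ and the points $x_t-P_S(x_t-e_t)$, the latter having weights $\alpha_tw_{S,t}$. We will find a convex function Ψ such that $\Psi(x')\le\Psi(x)$ whenever $x'=x-P_S(x-e)$, S is allowed and $\|e\|\le1$. This gives $\Psi(x_T)\le\Psi(0)$. Note that $\|P_Sx'\|\le1$, and that the columns of $x'-x$ are multiples of $\mathbf 1_S$.

**(b)** First let $d=1$. Put $b_m=2(N-m+1)$ and

$$\Psi(x)=\max_{\sigma\in\{0,\pm1\}^N}\Big(\langle\sigma,x\rangle-\sum_{m=1}^{|\operatorname{supp}\sigma|}b_m\Big).$$

Let σ attain the maximum at $x'$, and suppose that $\langle\sigma,\mathbf 1_S\rangle\ne0$. Let $m\ge1$ be the size of its support. Deleting or adding one entry shows that $\sigma_ix_i'\ge b_m\ge2$ on the support, and that $|x'_j|\le b_m-2$ off it. Since $|S|\le2$, it follows that $|\langle\mathbf 1_S,x'\rangle|\ge2$. This contradicts $|\langle\mathbf 1_S,x'\rangle|\le\sqrt2$.

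Thus $\sigma\perp\mathbf 1_S$, and $\Psi(x')\le\Psi(x)$. Now $\Psi(x_T)\le0$ bounds every entry of $x_T$ in absolute value by $b_1=2N$. For general d, apply this to $x_tu$ for each unit vector $u\in\mathbb R^d$. Every row then has norm at most 2N.

**(c)** Let W range over the subspaces spanned by vectors $\mathbf 1_S$ with $|S|\le k$, including $\{0\}$. Let $\det W$ be the covolume of the lattice $W\cap\mathbb Z^N$, with $\det\{0\}=1$. Its square is a positive integer, being a Gram determinant. Fix $\tau>1$ and put

$$\rho_W=\frac{\tau(2k)^{\dim W}}{(\det W)^2},\qquad \Psi(x)=\max_W\big(\|P_{W^\perp}x\|^2+\rho_W\big).$$

Let W attain the maximum at $x'$, and suppose that $\mathbf 1_S\notin W$. Put $u=\mathbf 1_S/\sqrt{|S|}$, $\sigma=\operatorname{dist}(u,W)$ and $W'=W+\mathbb Ru$.

The lattice $W'\cap\mathbb Z^N$ contains $(W\cap\mathbb Z^N)+\mathbb Z\mathbf 1_S$. Hence $\det W'\le\sqrt k\,\sigma\det W$, and

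$$\rho_{W'}\ge2\rho_W/\sigma^2. \tag{4}$$

Comparing W with $\{0\}$ in the maximum gives $\|P_Wx'\|^2\le\rho_W-\tau$. Comparing it with $W'$ and using Cauchy–Schwarz gives

$$\begin{aligned}\sigma^2(\rho_{W'}-\rho_W)&\le\|(u-P_Wu)^\top x'\|^2\le\big(1+\sqrt{1-\sigma^2}\,\|P_Wx'\|\big)^2\\&\le(2-\sigma^2)\big(1+\|P_Wx'\|^2\big)<(2-\sigma^2)\rho_W .\end{aligned}$$

This contradicts (4). So $\mathbf 1_S\in W$, which implies $P_{W^\perp}x'=P_{W^\perp}x$ and $\Psi(x')\le\Psi(x)$. Finally, $\|x_T\|^2\le\Psi(x_T)\le\Psi(0)\le\tau(2k)^N$. Let $\tau\downarrow1$. ∎

**Lemma 2.** *If $0\le\alpha_t\le1/N$, then every solution of $h_{t+1}=(I-\alpha_tC_t)h_t$ has nonincreasing norm and converges. Its limit h satisfies $P_Sh=0$ for every persistent S.*

*Proof.* Put $\delta_t=\sum_S\alpha_tw_{S,t}\|P_Sh_t\|^2$. The convex combination used above gives $\|h_{t+1}\|^2\le\|h_t\|^2-\delta_t$, so $\sum_t\delta_t<\infty$.

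Let h be a cluster point. Choose $\eta>0$ such that $\|P_Sh\|\ge2\eta$ whenever $P_Sh\ne0$. The maps $I-P_S$ with $P_Sh=0$ do not increase the distance to h. Therefore, whenever $\|h_t-h\|\le\eta$,

$$\|h_{t+1}-h\|\le\|h_t-h\|+\sum_{S:\,P_Sh\ne0}\alpha_tw_{S,t}\|P_Sh_t\|\le\|h_t-h\|+\delta_t/\eta .$$

Starting at late times when $h_t$ is close to h shows that $h_t\to h$. The last assertion follows from $\sum_t\delta_t<\infty$. ∎

## Appendix 2: Proofs of Proposition 1 and Theorem 1

From now on, divide the objectives and the noise by λ, and multiply the step sizes by λ. Then $v(\theta)=-\theta+\varphi(\theta)$, where φ is κ-Lipschitz and $\kappa=L/\lambda<1$.

*Proof of Proposition 1.* The point $\theta^*$ is the unique fixed point of the contraction $\theta\mapsto P_{W^\perp}\theta_s+P_W\varphi(\theta)$. Put $u_t=\theta_t-\theta^*$ and $f(u)=v(\theta^*+u)-v(\theta^*)$. Then $P_Wu_t=u_t$ and $u_{t+1}=u_t+\alpha_tC_tf(u_t)$. The map f is 2-Lipschitz and satisfies $\langle u,f(u)\rangle\le-(1-\kappa)\|u\|^2$.

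Let $M=\sum_jC^j$, which is positive definite on W. Since $\alpha_t\to0$ and $\alpha_{t+j}/\alpha_t\to1$ for fixed j,

$$u_{t+m}=u_t+\alpha_tMf(u_t)+o(\alpha_t)\|u_t\| .$$

Put $E(u)=\langle u,M^+u\rangle$, where $M^+$ is the pseudoinverse. It follows that $E(u_{t+m})\le(1-c\alpha_t)E(u_t)$ for some $c>0$ and all large t. As $\sum_j\alpha_{t+jm}=\infty$, we get $u_t\to0$. ∎

*Proof of Theorem 1.* Since $\sum_t\alpha_t^2<\infty$, the martingale $\sum_t\alpha_tC_t\xi_t$ converges almost surely. Fix a sample path on which it does, and consider only times with $\alpha_t\le1/N$. Put

$$m_t=\sum_{j\ge t}\alpha_jC_j\xi_j,\qquad y_t=\theta_t+m_t,\qquad e_t=\varphi(\theta_t)+m_t .$$

Then $m_t\to0$ and

$$y_{t+1}=y_t-\alpha_tC_t(y_t-e_t). \tag{5}$$

By superposition and Lemmas 1 and 2, there is a constant c such that

$$\|y_T\|\le\|y_s\|+\Gamma\max_{s\le t<T}\|e_t\|\le c+\Gamma\kappa\max_{s\le t<T}\|y_t\| .$$

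Since $\Gamma\kappa<1$, the sequence $y_t$ is bounded.

Let V be the span of the indicators of persistent federations. By (5), $P_{V^\perp}y_t$ has absolutely summable increments, so it has a limit p. Let $\theta^*$ be the fixed point of $\theta\mapsto p+P_V\varphi(\theta)$. Then $P_Vv(\theta^*)=0$.

With $u_t=y_t-\theta^*$ and $e_t'=e_t-\varphi(\theta^*)$, we have $P_{V^\perp}u_t\to0$ and

$$u_{t+1}=u_t-\alpha_tC_t(u_t-e'_t)+\alpha_tC_tv(\theta^*).$$

The last terms are absolutely summable, because only non-persistent federations contribute to them. Starting at any time s, decompose $u_T$ into the homogeneous solution, the response to $e'_t$, and the response to these last terms. By Lemma 2, the projection of the homogeneous solution onto V tends to zero. Lemma 1 then yields

$$\limsup_T\|u_T\|=\limsup_T\|P_Vu_T\|\le\Gamma\sup_{t\ge s}\|e_t'\|+\sum_{t\ge s}\alpha_t\|C_tv(\theta^*)\| .$$

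We have $\|e'_t\|\le\kappa\|u_t\|+2\|m_t\|$. Letting $s\to\infty$ gives $\limsup\|u_t\|\le\Gamma\kappa\limsup\|u_t\|$, so $\theta_t\to\theta^*$. Both statements about the limit follow from $P_Vv(\theta^*)=0$. ∎

## Appendix 3: From Rulers to Divergence

Let $k\ge3$. Partition n agents into *home groups* of size at most $k-1$. For a set S, let $\widehat S$ be the union of the home groups that meet S. The *width* of S is $\max(|S|,|\widehat S\setminus S|)$.

For $\zeta\in\mathbb R^n$, write $\zeta(S)=\sum_{i\in S}\zeta_i$. A *mark* is a number $\zeta(S)$ with S of width at most $k-2$. The empty set gives the mark 0. We call ζ a *ruler with q levels* if the following conditions hold.

- **(R1)** There are sets of width at most k, called relations, such that the vectors summing to zero on every home group and every relation are exactly the multiples of ζ.
- **(R2)** There are numbers $0<D_0\le\dots\le D_q$ with the following property. For each $1\le j\le q$ there are marks $0=a_0<\dots<a_{n_j-1}\le D_j$ whose consecutive gaps, including the final gap to $D_j$, are at most $D_{j-1}$.
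- **(R3)** Some mark D satisfies $D\le D_q\le8D$ and $\|\zeta\|_\infty\le8D$.

The *quality* of the ruler is $Q=(D/D_0)^2\big/\prod_{j=1}^q(2n_j)$.

**Lemma 3.** *If such a ruler exists with $n+2q+5\le N$, then $\mathcal C_k$ and $\mathcal C_{\rm two}$ both destabilize (3) whenever $2^{12}N^3/Q<\kappa<1$.*

*Proof.* **Step 1: Lines defined by partitions.** Add $q+2$ registers, named $1,\dots,q,X,Y$. A register is a new home group of two agents holding opposite numbers x and $-x$, and x is its value. Label the agents so that agents 1 and 2 hold the values of X and Y. All remaining agents are singleton home groups holding 0. There is at least one of them, and we call it the courier.

The predecessor of register j is register $j-1$, with the convention $x_0=0$. The predecessor of both X and Y is register q. A *setting* assigns each register a mark a and one of two modes:

- *locked* at a, meaning that its value is a;
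- *linked* at a, meaning that its value is a plus the value of its predecessor.

A setting determines a profile $z\in\mathbb R^N$ that extends ζ. Each register condition says that z sums to zero on a set of width at most k. This set consists of a set defining a, the agent holding $-x$, and, in the linked mode, the agent holding the predecessor's value if there is one. Together with the home groups and relations, these zero-sum conditions define exactly the line $\mathbb Rz$.

The kernel of a partition consists of the vectors summing to zero on each block. Take the following partitions, dropping empty blocks:

- the home partition;
- for each relation or register condition S, the blocks S and $\widehat S\setminus S$ together with the other home groups;
- for each other home group, the home partition with the courier added to that group.

These partitions lie in $\mathcal C_k$, their common kernel is $\mathbb Rz$, and their graphs have a connected union. For $\mathcal C_{\rm two}$, use instead $\{S,S^c\}$ for every block S just listed. The kernel and connectivity statements still hold, since z has total sum zero. In either case, at most $N-1$ partitions are needed for the kernel and at most $N-1$ for connectivity. We keep a list of fewer than 2N partitions for each setting.

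**Step 2: A loop of short steps.** We claim the following for $0\le j\le q$ and every target $\tau\in[0,D_j]$. Starting with registers $1,\dots,j$ locked at 0, there is a sequence of at most $T_j$ changes to their settings such that:

1. $x_j$ is nondecreasing and ends in $[\tau-D_0,\tau]$;
2. $x_i\in[0,D_i]$ throughout, for all $i\le j$;
3. each change moves each value by at most $D_0$.

Here $T_0=0$ and $T_j=n_j(2T_{j-1}+2)$, so that $T_j+2\le2\prod_{i\le j}(2n_i)$.

For $j=0$, the empty sequence works. For $j\ge1$, use the marks in (R2). Suppose that register j is locked at $a_l\le\tau$ and all lower registers are locked at 0. Link register j at $a_l$, which changes no value. There are two cases.

- If $a_{l+1}$ exists and $a_{l+1}\le\tau$, run the sequence for level $j-1$ with target $a_{l+1}-a_l$. Lock register j at $a_{l+1}$, which raises it by at most $D_0$. Run the lower sequence backward, and continue from $a_{l+1}$.
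- Otherwise, run the lower sequence with target $\tau-a_l\le D_{j-1}$ and stop.

This proves the claim.

Now start with all registers locked at 0. Link X at 0, run the sequence for level q with target D, lock X at D, and run that sequence backward. This raises X monotonically from 0 to D. Do the same for Y. Then reverse the procedure for X, and finally reverse it for Y.

We obtain profiles $z_0,\dots,z_T=z_0$, with $T\le4(2T_q+2)\le16\prod_j(2n_j)$. Their first two coordinates $(X_\ell,Y_\ell)$ travel monotonically counterclockwise around the square $[0,D]^2$. Put $A_\ell=X_\ell Y_{\ell+1}-Y_\ell X_{\ell+1}$. Then

$$A_\ell\ge0,\quad \sum_\ell A_\ell=2D^2,\quad \|z_{\ell+1}-z_\ell\|^2\le ND_0^2,\quad \frac{D^2}{N}\le\|z_\ell\|^2\le64ND^2. \tag{6}$$

The lower bound on the norm holds because D is a subset sum of $z_\ell$.

**Step 3: Amplification around the loop.** In game (3), $v(\theta)=-(I+K)\theta$ with $K=\kappa(e_1e_2^\top-e_2e_1^\top)$. Put $B=(I+K)^{-1}$. Cycling through the list for a profile z preserves $\langle z,\theta\rangle$ and, by Proposition 1, drives v into $\mathbb Rz$. From any starting time and point θ, the limit is therefore

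$$\Pi_z\theta=\frac{\langle z,\theta\rangle}{\langle z,Bz\rangle}\,Bz. \tag{7}$$

Applying $\Pi_{z_0},\dots,\Pi_{z_T}$ in order multiplies $\langle z_0,\theta\rangle$ by

$$\mu=\prod_{\ell=0}^{T-1}\frac{\langle z_{\ell+1},Bz_\ell\rangle}{\langle z_{\ell+1},Bz_{\ell+1}\rangle}.$$

We have $B=G-K/(1+\kappa^2)$, where G is diagonal, with first two entries $1/(1+\kappa^2)$ and all others 1. Put $\nu_\ell=\langle z_\ell,Gz_\ell\rangle^{1/2}$. Since the loop is closed, $\prod_\ell\nu_{\ell+1}^2=\prod_\ell\nu_\ell\nu_{\ell+1}$. Thus $\mu=\prod_\ell(c_\ell+b_\ell)$, where

$$c_\ell=\frac{\langle z_{\ell+1},Gz_\ell\rangle}{\nu_\ell\nu_{\ell+1}}\le1,\qquad b_\ell=\frac{\kappa A_\ell}{(1+\kappa^2)\nu_\ell\nu_{\ell+1}}\in[0,1].$$

By (6) and $I/2\preceq G\preceq I$,

$$1-c_\ell\le\frac{\|z_{\ell+1}-z_\ell\|^2}{2\nu_\ell\nu_{\ell+1}}\le\frac{N^2D_0^2}{D^2}\le\frac{N^2}{Q}<\frac12,\qquad \sum_\ell b_\ell\ge\frac{\kappa}{64N}.$$

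Now use $c+b\ge c(1+b)$, $\log c\ge-2(1-c)$ and $\log(1+b)\ge b/2$. They give

$$\log\mu\ge\frac{\kappa}{128N}-\frac{2TN^2D_0^2}{D^2}\ge\frac{\kappa}{128N}-\frac{32N^2}{Q}>0 .$$

Start at any θ with $\langle z_0,\theta\rangle\ne0$. Finitely many complete cycles of a list approximate its limit (7) as closely as desired, and the maps $\Pi_z$ are continuous. So a finite schedule multiplies $|\langle z_0,\theta\rangle|$ by at least $(1+\mu)/2$. Repeating this construction makes the iterates unbounded. Every window of 4N steps contains a complete cycle of some list, which gives the required connectivity. ∎

## Appendix 4: Proof of Theorem 2

**Part (a).** The statement is vacuous for $N<15$, so let $q=\lfloor(N-5)/10\rfloor\ge1$. For each $0\le j<q$, create four home groups of the form $(x,-x)$, with values

$$4^j,\quad4^j,\quad2\cdot4^j,\quad3\cdot4^j .$$

Use relations expressing the equality of the first two values and the identities

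$$4^j+4^j=2\cdot4^j,\qquad 4^j+2\cdot4^j=3\cdot4^j,\qquad 4^j+3\cdot4^j=4^{j+1},$$

the last only for $j<q-1$. Each relation takes one agent from each of at most three pairs, so it has width at most 3. The relations determine ζ up to scale, which gives (R1).

Single entries have width 1, so they are marks for $k=3$. Conditions (R2) and (R3) hold with $D_j=4^j$, $n_j=4$ and $D=3\cdot4^{q-1}$. Here $n+2q+5=10q+5\le N$, and

$$Q=\tfrac9{16}\,2^q\ge2^{N/10-3}.$$

Lemma 3 proves (a).

**Part (b).** Put

$$r=\lfloor\log_2k\rfloor,\quad p=\Big\lfloor\log_2\frac{k}{8r}\Big\rfloor,\quad h=\Big\lfloor\frac p2-p^{2/3}\Big\rfloor,\quad b=2^{h-5},\quad R=\Big\lfloor\frac{N-5}{2^p(1+2/r)}\Big\rfloor .$$

For large k and every $N\ge k$, we have $b\ge12$, $p\le r$, $R\ge2r$ and $r2^p\le k/8$.

*Coordinates.* Take R home groups, numbered $0,\dots,R-1$. Index the agents of each group by the subsets $x\subseteq\{1,\dots,p\}$. Within a group, use the coordinates $y_a=\sum_{x\supseteq a}\zeta_x$. They can be prescribed freely, since Möbius inversion gives $\zeta_x=\sum_{a\supseteq x}(-1)^{|a\setminus x|}y_a$.

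For any family $\mathcal A$ of subsets of a nonempty set a, Möbius inversion also gives

$$\zeta(\{x:x\cap a\in\mathcal A\})=\sum_{c\subseteq a}\gamma_cy_c,\qquad \gamma_c=\sum_{e\in\mathcal A,\ e\subseteq c}(-1)^{|c\setminus e|}. \tag{8}$$

Here $\sum_c|\gamma_c|\le3^p$. Half of the subsets of a have each parity, so $\mathcal A$ can be chosen to make $\gamma_a$ any integer of absolute value at most $2^{|a|-1}$.

List the sets of size at least h as $a^0,\dots,a^{s-1}$, in nondecreasing order of size. Give the coordinate $y_{a^i}$ of group l the position $iR+l$. Put $q=\lfloor(sR-1)/r\rfloor$, and write $\eta_\ell$ for the coordinate in position ℓ, for $0\le\ell\le rq$. Set every other coordinate to zero, including $y_\emptyset$ in each group. Write $\eta_\ell=0$ for $\ell<0$.

By (8), for each $0\le\ell\le rq$ and each integer m with $|m|\le16b$, there is a set $S(\ell,m)$ in group $\ell\bmod R$ such that

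$$\zeta(S(\ell,m))=m\eta_\ell+E(\ell,m).$$

Here $E(\ell,m)$ is a fixed linear combination of the $\eta_i$ with $i\le\ell-R$. Its coefficients have total absolute value at most $3^p$.

*Definition of the ruler.* Set $\eta_0=1$ and

$$\eta_{\ell+1}=-\zeta(S(\ell,-b))=b\eta_\ell-E(\ell,-b)\qquad(0\le\ell<rq). \tag{9}$$

We claim that, for $0\le\ell<rq$ and $|m|\le16b$,

$$|E(\ell,m)|\le\eta_{\ell-r}/r,\qquad \tfrac b2\,\eta_\ell\le\eta_{\ell+1}\le2b\,\eta_\ell . \tag{10}$$

Indeed, suppose that the growth bounds hold at all earlier indices. Since $R\ge2r$ and $b/2\ge6$,

$$|E(\ell,m)|\le3^p\eta_{\ell-2r}\le3^p6^{-r}\eta_{\ell-r}\le\eta_{\ell-r}/r .$$

Then (9) gives $|\eta_{\ell+1}-b\eta_\ell|\le\eta_\ell$, which completes the induction.

*Condition (R1).* Each vanishing coordinate is a zero-sum condition within one group. Each equation (9) is a zero-sum condition on the union of $S(\ell,-b)$ and the set defining $\eta_{\ell+1}$. These two sets lie in different groups, so they are disjoint. All these conditions have width at most $2^{p+1}\le k$, and they determine ζ linearly from $\eta_0$.

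*Condition (R2).* Put $D_j=8\eta_{rj}$. For $1\le j\le q$, expand any $\tau\in[0,D_j]$ greedily. By (10), this gives

$$\tau=\sum_{\ell=r(j-1)}^{rj-1}m_\ell\eta_\ell+\tau',\qquad m_\ell\in\{0,\dots,16b\},\qquad 0\le\tau'<\eta_{r(j-1)} .$$

The sets $S(\ell,m_\ell)$ lie in r different groups. Their union has width at most $r2^p\le k-2$, so its sum is a mark. By (10), this mark is within $2\eta_{r(j-1)}=D_{j-1}/4$ of τ.

Start from $a_0=0$. While $a_l+D_{j-1}<D_j$, apply this observation to $\tau=a_l+\frac34D_{j-1}$. It yields a mark $a_{l+1}$ with $D_{j-1}/2\le a_{l+1}-a_l\le D_{j-1}$. Thus (R2) holds with $n_j\le2D_j/D_{j-1}$.

*Condition (R3).* The number $D=\eta_{rq}$ is a sum within one group, so it is a mark. We have $D_q=8D$ and $\|\zeta\|_\infty\le\sum_\ell\eta_\ell\le2D$.

*Size and quality.* We have $n=R2^p$ and $q\le n/r$, so $n+2q+5\le N$. Since $D_0=8$ and $\prod_j(2n_j)\le4^qD_q/D_0=4^qD$,

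$$Q\ge\frac{D}{64\cdot4^q}\ge\frac{(b/2)^{rq}}{64\cdot4^q}.$$

Let $k\to\infty$. The following estimates are uniform in $N\ge k$. Chebyshev's inequality gives $s=(1-o(1))2^p$. Since $2^p\le N/(8r)$, we have $R2^p=(1-o(1))N$, and hence $rq=(1-o(1))N$. Also $b/2=k^{1/2-o(1)}$, while $2^{18}4^qN^3=2^{O(N)}=k^{o(N)}$. Therefore

$$\frac{Q}{2^{12}N^3}\ge k^{(1/2-o(1))N},$$

and Lemma 3 proves (b). ∎
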